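# Optimal Decentralized Constraint-Coupled Optimization for Every Coupling Function: A Subspace-Game Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the problem $\min_x \sum_{i=1}^n (f_i(x_i)+g_i(x_i))+h(\sum_{i=1}^n A_ix_i)$, with private strongly convex costs and a public convex function $h$. For every individual $h$, with a bounded set of multipliers, we determine how many products with the constraint matrices a deterministic algorithm needs, up to an absolute constant and one logarithmic factor. The answer is the length of a game played on the approximate subdifferentials of $h$. We also bound this length by metric entropy, and attain that bound with a method that exchanges only sums of best responses. The entropy bound interpolates between Nesterov's rate and the cutting-plane rate. Up to logarithms, it is tight for every separable $h$, and for support functions Gaussian width determines the best constant in a $1/k^3$ rate.

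**Index Terms**—Decentralized optimization, coupled constraints, oracle complexity, lower bounds, metric entropy.

## I. Introduction

We study

$$\min_{x_i\in\mathbb R^{d_i}}\ \Psi(x)=\sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)+h\Big(\sum_{i=1}^nA_ix_i\Big)\tag{P1}$$

on a connected undirected network of $n$ agents. Agent $i$ owns $f_i$, $g_i$ and $A_i\in\mathbb R^{p\times d_i}$, and every agent knows $h$. Resource allocation and vertical federated learning both have this form.

Li and Lau [1] designed accelerated algorithms for (P1). Their rates use $h$ through the curvature constants of its conjugate, and for a general $h$ they prove convergence of $x$ without a rate. Since $h$ is public, an algorithm may exploit much more than such constants. This raises the question: *given $h$, how hard is (P1)?*

We answer it for the number of products with the matrices $A_i$ and their transposes. Table I shows that the answer is often polynomially smaller than Nesterov's acceleration suggests.

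**TABLE I.** Products needed for accuracy $\epsilon$, up to logarithms and for large $p$. $L$ and $R$ are defined in Section III-A.

| $h(y)$ | Nesterov-type bound | This paper |
|---|---|---|
| Arbitrary | $\sqrt{LR^2/\epsilon}$ | $\max_{\delta\ge\epsilon}T_h(\delta)$, tight |
| Separable | $\sqrt{LR^2/\epsilon}$ | explicit formula (Theorem 4), tight |
| Support function of a set with entropy at most $(B/\rho)^q$ | $\sqrt{LR^2/\epsilon}$ | at most $(LB^2/\epsilon)^{q/(2q+2)}$ |
| $\tau\log\sum_je^{y_j/\tau}$ | $(L/\tau)^{1/2}$ | $(L/\tau)^{1/3}$, tight |
| $(\sum_jj^{-2\alpha}y_j^2)^{1/2}$ | $(L/\epsilon)^{1/2}$ | $(L/\epsilon)^{1/(2+2\alpha)}$, tight |

### A. Related Works

Two lines of work are closest to ours.

1. **Worst-case complexity with coupled constraints:** Optimal methods and lower bounds for affine coupling are given in [2], [3], and lower bounds for bilinear saddle-point problems in [4]. They concern particular hard couplings and do not determine the complexity of a prescribed $h$.
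2. **Faster rates on small domains:** Guzmán [5] asked whether a small feasible set can improve first-order rates. Bullins et al. [6] settled this for Lipschitz functions on $\ell_p$ balls, through an online game that also applies to more general sets. Loginov et al. [7] determined the smooth minimax rate on the $\ell_1$ ball, with an upper bound for polytopes inside it. We do not claim the cubic rate on those sets as new.

We borrow several ideas. The outer loop is the accelerated level method [8]. Subspace minimization with orthogonal residuals, and resisting oracles, go back to [9], [10]. Mean width was used as a potential for nested convex sets in [11], and the Wills functional as a coding cost in [12]. Our Gaussian-width upper bound is a short extension of this circle of ideas.

### B. Our Contributions

1. **A characterization for every $h$:** We introduce the subspace game and prove that its length gives both an upper and a lower bound on the number of products (Theorem 2). No symmetry, smoothness or large dimension is assumed of $h$.
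2. **An entropy bound for every $h$:** The radius in Nesterov's bound can be replaced by any $\rho$, at the additive cost of the metric entropy at scale $\rho$, up to logarithms (Theorem 3). This also bounds communication rounds.
3. **Explicit matching bounds:** We evaluate the complexity for all separable $h$ (Theorem 4), and show that Gaussian width governs the cubic rate (Theorem 5).

These are information-based results for deterministic algorithms. Computations with $h$ and with the local costs are exact and are not charged.

Section III develops the algorithms. Sections IV and V give the general and the explicit complexities, Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Notations

Norms are Euclidean or spectral unless marked otherwise. The letters $c,C$ denote positive absolute constants, and $\xi$ is a standard Gaussian vector. For a compact convex $K\subset\mathbb R^p$:

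- $\omega(K)=\mathbb E\max_{w\in K}\langle\xi,w\rangle$ is its Gaussian width.
- $\mathcal N(K,\rho)$ is the least number of balls of radius $\rho$, centered in $K$, that cover $K$.
- $V_k(K)=\max_P\operatorname{vol}_k(PK)^{1/k}$, over orthogonal projections $P$ of rank $k$.

The $\delta$-subdifferential of $h$ is

$$\partial_\delta h(y)=\{w:\ h(y)+h^*(w)-\langle w,y\rangle\le\delta\}.$$

### B. Convex Geometry

The following known results are used only for the explicit bounds.

**Lemma 1** [13]. A log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its mean.

**Lemma 2** [14]. For compact convex $K$ and $\sigma>0$,

$$Z_\sigma(K):=(2\pi\sigma^2)^{-p/2}\int e^{-\operatorname{dist}(z,K)^2/2\sigma^2}dz=\mathbb E\max_{w\in K}e^{\langle\xi,w\rangle/\sigma-\|w\|^2/2\sigma^2}\le e^{\omega(K)/\sigma}.$$

**Lemma 3** [15]. Some orthogonal projection of $[0,1]^s$ of rank $\lfloor s/2\rfloor$ contains a ball of that dimension and of radius $c\sqrt s$.

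**Lemma 4** (Milman–Pisier; see [16]). A symmetric compact convex $K\subset\mathbb R^p$ satisfies $\omega(K)\le C\sum_{k=1}^p\log(1+k)V_k(K)$.

The symmetry can be dropped, because $\omega(K-K)=2\omega(K)$ and $V_k(K-K)\le4V_k(K)$ by the Rogers–Shephard inequality.

## III. Algorithm Development

### A. Basic Assumptions

Write $F(x)=\sum_i(f_i+g_i)(x_i)$ and $A=[A_1,\dots,A_n]$.

**Assumption 1.** $F$ is closed, proper and $\mu$-strongly convex, and $\|A\|^2\le\mu L$.

**Assumption 2.** $h:\mathbb R^p\to\mathbb R$ is convex and $R$-Lipschitz.

**Remark 1.** Any closed proper convex $h$ is covered once a compact convex set $\Lambda$ containing a Lagrange multiplier is specified. Replace $h$ by $(h^*+\iota_\Lambda)^*$, where $\iota_\Lambda$ is the indicator function. This is Lipschitz and preserves the optimal value and the solution $x^*$. An error $\epsilon$ in the new objective gives $\|x-x^*\|^2\le2\epsilon/\mu$.

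A *query* is a pair $(\lambda,x)$, answered by $(A^\top\lambda,Ax)$. Fix $h$ and $L$, and consider deterministic algorithms that know $h$, $L$ and $F$ and access $A$ through queries. Let $N_h(\epsilon)$ be the least number of queries that guarantees $\Psi(\hat x)-\min\Psi\le\epsilon$ on all instances satisfying Assumption 1, in all dimensions $d_i$.

The dual objective is $\Phi=\phi+h^*$, where $\phi(\lambda)=F^*(-A^\top\lambda)$. The *best response* $x(\lambda)$ minimizes $F(x)+\langle\lambda,Ax\rangle$, and each agent computes its own block. The function $\phi$ is convex and $L$-smooth, with $\nabla\phi(\lambda)=-Ax(\lambda)$. For $x\in\operatorname{dom}F$, put

$$\Phi_x(w)=-F(x)-\langle w,Ax\rangle+h^*(w)=-\Psi(x)+\big[h(Ax)+h^*(w)-\langle w,Ax\rangle\big].\tag1$$

Then $\Phi_x\le\Phi$ and $\min\Phi_x=-\Psi(x)$. Hence the *gap* $\Psi(x)+\Phi(\lambda)$ bounds $\Psi(x)-\min\Psi$. Note that $\Phi_{x(\nu)}$ is $\Phi$ with $\phi$ linearized at $\nu$.

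### B. A Subspace-Game Approach

Fix a nonempty compact convex $K\subset\mathbb R^p$ and a margin $m>0$.

**The subspace game.** In round $t$, a learner names a vector $v_t$. An adversary must answer with a unit vector $a_t$, orthogonal to $v_1,\dots,v_t,a_1,\dots,a_{t-1}$, such that

$$K_t=\{w\in K:\ \langle a_s,w\rangle\ge m\ \text{ for all }s\le t\}\neq\emptyset .$$

Let $D(K,m)\le p$ be the largest number of legal moves that the adversary can force.

**The point game.** The learner names a point $z_t$. The adversary may answer with any unit vector $a_t$, and the constraints defining $K_t$ are $\langle a_s,w-z_s\rangle\ge m$. Let $D^\circ(K,m)$ be the corresponding value.

Both values increase with $K$ and decrease with $m$. Playing $v_t=z_t$ shows that $D\le D^\circ$. Games of bounded length are determined, so the learner can enforce these values. Define

$$T_h(\delta)=\max\Big\{T\in\mathbb N:\ D\big(\partial_\delta h(y),\sqrt{T\delta/L}\big)\ge T\ \text{ for some }y\Big\},\tag2$$

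with $\max\emptyset=0$. Define $T_h^\circ(\delta)\ge T_h(\delta)$ in the same way from $D^\circ$.

Our two methods, called SL and PL, share the following outer loop.

**Algorithm 1** (Level scheme).

1. Choose $\lambda^0\in\operatorname{dom}h^*$. Set $\bar x=x(\lambda^0)$ and choose $\lambda\in\partial h(A\bar x)$.
2. While $\delta:=\Psi(\bar x)+\Phi(\lambda)>\epsilon$, run one *phase*, during which $\delta$ stays fixed:
   - Set $\ell=\Phi(\lambda)-\delta/2$, $\mathcal X=\{\bar x\}$ and $K=\partial_\delta h(A\bar x)$.
   - Set $T=1+T_h(\delta)$ for SL, or $T=1+T_h^\circ(\delta)$ for PL, and $m=\sqrt{T\delta/L}$. Start the corresponding game on $(K,m)$, with a learner who allows at most $T-1$ moves.
   - Let $W=\{w:\Phi_x(w)\le\ell\text{ for all }x\in\mathcal X\}$ for the current $\mathcal X$. Perform steps while $W\ne\emptyset$ and $\Phi(\lambda)>\ell+\delta/4$.
   - If $W=\emptyset$, find convex weights with $\sum_{x\in\mathcal X}\theta_x\Phi_x\ge\ell$ everywhere, and set $\bar x=\sum\theta_xx$.
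3. Return $\bar x$.

### C. Subspace Level Method

SL maintains a growing linear subspace $S$ on which $A^\top$ is known. It can therefore evaluate $\phi$ on $S$ without queries.

**Step of SL.**

1. Enlarge $S$ to contain $\lambda$, $\nabla\phi(\lambda)$, the learner's current vector and all earlier moves. Let $P$ project onto $S$, and let $Q=I-P$.
2. Let $u$ minimize
$$M(u)=h^*(\lambda+u)-h^*(\lambda)+2\phi(\lambda+Pu/2)-2\phi(\lambda)+\tfrac L2\|Qu\|^2,\tag3$$
and put $\gamma=-M(u)\ge0$.
3. Set $\nu=\lambda+Pu/2$ and $r=Q\nabla\phi(\nu)-LQu$. Add $x(\nu)$ to $\mathcal X$.
4. If $\gamma\le\delta/(256T)$ and $W\neq\emptyset$, give the learner the move $a=-r/\|r\|$.
5. Replace $\lambda$ by $\lambda+u/4$.

A step uses $O(1)$ queries. The next lemma shows that a step with little progress yields a short residual orthogonal to $S$.

**Lemma 5.** In every step, $r\perp S$, $\|r\|^2\le4L\gamma$, and

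$$\Phi(\lambda+u/4)\le\Phi(\lambda)-\gamma/4,\qquad \Phi_{x(\nu)}(w)\ge\Phi(\lambda)-\gamma+\langle r,w\rangle\quad\forall w .$$

*Proof:* See Appendix A.

**Remark 2.** The private data enter (3) only through $\dim S$ coordinates. Solving (3) needs no products, but it does need communication in these coordinates, which we do not count. The next method has no such subproblem.

### D. Price Level Method

**Step of PL.** Let $z$ be the learner's current point and $\theta=1/(4T)$.

1. Set $\nu=(1-\theta)\lambda+\theta z$ and add $x(\nu)$ to $\mathcal X$. Stop if $W=\emptyset$.
2. Let $w$ be the point of $W$ nearest to $z$. If $\|w-z\|\le m$, replace $\lambda$ by $(1-\theta)\lambda+\theta w$. Otherwise give the learner the move $(w-z)/\|w-z\|$.

In a *price round*, the agents compute best responses to a common price. They then sum their vectors $A_ix_i$ and their costs along a breadth-first spanning tree. On a network of diameter $\Delta$ this takes $2\Delta$ communication rounds, with messages of $p+1$ numbers.

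A step of PL takes at most two price rounds, the second to evaluate $\Phi(\lambda)$. Every agent carries out the remaining computations on the same public data.

## IV. Convergence Analysis: Complexity for Every Coupling Function

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\delta_1,\delta_2,\dots$ be the gaps at the starts of the phases. Then

$$\delta_1\le\tfrac L2\operatorname{diam}(\operatorname{dom}h^*)^2,\qquad \delta_{j+1}\le\tfrac34\delta_j .$$

Phase $j$ takes at most $257(1+T_h(\delta_j))$ steps of SL, or $9(1+T_h^\circ(\delta_j))$ steps of PL.

*Proof:* See Appendix B.

Our main result says that SL is nearly optimal for each $h$.

**Theorem 2.** Let $h$ satisfy Assumption 2, let $L,\epsilon>0$, and put $T^*=\max_{\delta\ge\epsilon}T_h(\delta)$. Then

$$\frac{T^*}{72}-2\ \le\ N_h(\epsilon)\ \le\ C\,(1+T^*)\log\Big(2+\frac{LR^2}{\epsilon}\Big).$$

The lower bound holds even when only one $A_i$ is nonzero, $f_i=\frac12\|\cdot\|^2$, and $g_i$ is the indicator of a known polytope.

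*Proof:* See Appendix C.

**Remark 3.** When $1+T_h(\delta)$ follows a power law over the gaps visited, the phase lengths form a geometric series and the logarithm disappears. A price round can be simulated by two queries, so the lower bound also applies to price rounds.

## V. Convergence Analysis: Explicit Complexities

### A. Upper Bounds by Entropy and Width

Let $j(K,\rho)$ be the least positive integer $j$ with $2^j\ge(\operatorname{diam}K/\rho)^2$.

**Theorem 3.** Under Assumption 2, with suprema over all $K=\partial_\delta h(y)$,

$$T_h^\circ(\delta)\le32\,\sup_K\inf_{\rho>0}\Big[\log\mathcal N(K,\rho)+j(K,\rho)\,\rho\sqrt{L/\delta}\Big],\tag4$$

$$T_h^\circ(\delta)\le10\,\sup_K\big(L\,\omega(K)^2/\delta\big)^{1/3}.\tag5$$

*Proof:* See Appendix D.

Choosing $\rho=\operatorname{diam}K$ in (4) recovers Nesterov's bound. Choosing $\rho=\sqrt{\delta/L}$ gives $p$ times a logarithm, as for cutting planes. Intermediate choices can beat both. If $\log\mathcal N(K,\rho)\le(B/\rho)^q$, then PL has gap $\tilde O(LB^2k^{-2-2/q})$ after $k$ price rounds, that is, after $2\Delta k$ communication rounds.

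### B. Matching Lower Bounds

**Lemma 6.** If an orthogonal projection of $K$ contains a ball of dimension $2T+1$ and radius $r$, then $D(K,r/\sqrt T)\ge T$.

*Proof:* See Appendix E.

Call $K$ *solid about $w_0$* if, for each $w\in K$, it contains the coordinate box with opposite corners $w_0$ and $w$. Its best $s$-term approximation error is

$$\operatorname{tail}_s(K,w_0)=\max_{w\in K}\min_{|J|\le s}\|(w-w_0)_{J^c}\|.$$

We treat two cases:

1. $h(y)=\sum_jh_j(y_j)$. The relevant pairs $(K,w_0)$ are $K=\partial_\delta h(y)$ and $w_0\in\partial h(y)$, for all $y$.
2. $h$ is the support function of a set $K$ that is solid about $w_0$. This is the only relevant pair.

Let $S_h(\delta)$ be the largest integer $s\ge0$ such that some relevant pair has $\operatorname{tail}_s(K,w_0)\ge s\sqrt{\delta/L}$.

**Theorem 4.** Let Assumption 2 hold. In both cases, with $S^*=\max_{\delta\ge\epsilon}S_h(\delta)$,

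$$cS^*-C\le N_h(\epsilon)\le C(1+S^*)\log^2(2p+LR^2/\epsilon).$$

PL attains the upper bound in price rounds.

*Proof:* See Appendix E.

**Theorem 5.** Let $h$ be the support function of any compact convex $K$ with more than one point.

1. PL needs at most $C\big(1+(L\omega(K)^2/\epsilon)^{1/3}\big)$ price rounds.
2. If $\omega(K)\ge C\operatorname{diam}(K)\log^3(2p)$, then some $\epsilon\le L\operatorname{diam}(K)^2$ satisfies
$$N_h(\epsilon)\ge c\,\big(L\omega(K)^2/\epsilon\big)^{1/3}/\log^2(2p).$$

*Proof:* See Appendix F.

## VI. Examples

### A. Example I: Smoothed Peak Load

Let $h(y)=\tau\log\sum_je^{y_j/\tau}$. Its conjugate is $\tau$-strongly convex, so standard acceleration takes about $\sqrt{L/\tau}$ steps to halve the error.

Here $\partial_\delta h(y)$ consists of the probability vectors $w$ with $\tau\,\mathrm{KL}(w\|\nabla h(y))\le\delta$. By Pinsker's inequality it lies in an $\ell_1$ ball of radius $\sqrt{2\delta/\tau}$, so $\omega^2\le4\delta\log(2p)/\tau$. By (5), PL needs only

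$$O\Big(\big(1+(L\log(2p)/\tau)^{1/3}\big)\log(2+L/\epsilon)\Big)$$

price rounds.

The cube root is optimal. Let $\delta\le\tau/p$ and $s=2T+2\le p$, and let $w_0$ be uniform on $s$ coordinates. Probability vectors on those coordinates satisfy $\mathrm{KL}(w\|w_0)\le s\|w-w_0\|^2$. Take $y$ zero there and sufficiently negative elsewhere. Then $\partial_\delta h(y)$ contains a ball of dimension $s-1$ and radius $\sqrt{\delta/(2\tau s)}$. Lemma 6 gives $T_h(\delta)\ge T$ whenever $2sT^2\le L/\tau$.

### B. Example II: Weighted Norms

Let $h(y)=(\sum_jj^{-2\alpha}y_j^2)^{1/2}$ with $\alpha\ge0$. This is the support function of an ellipsoid $K$ that is solid about $0$. For $1\le s\le p/2$,

$$(2s)^{-\alpha}/\sqrt2\le\operatorname{tail}_s(K,0)\le s^{-\alpha}.$$

The upper bound comes from keeping the first $s$ coordinates, and the lower bound from a vector that is constant on the first $2s$. Theorem 4 gives the last row of Table I. For $\alpha=0$, the penalty for an equality constraint, Nesterov's exponent is optimal.

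### C. Example III: Resource Allocation

For the constraint $Ax\le b$, a Slater point bounds the $\ell_1$ norm of the multiplier. Remark 1 then applies with $\Lambda=\{w\ge0:\|w\|_1\le R\}$. On this set the subspace game has an elementary strategy:

$$v_{t,j}=\prod_{s<t}(1+a_{s,j}/2)-1 .$$

After $t$ moves, put $\beta_j=\sum_sa_{s,j}$, $q_j=\sum_sa_{s,j}^2\le1$ and $\zeta_j=\beta_j/2-q_j/4$. The relations $a_s\perp v_s$ give $\sum_j(v_{t+1,j}-\beta_j/2)=0$. Since $1+v_{t+1,j}\ge e^{\zeta_j}$, we get $\sum_j(e^{\zeta_j}-1-\zeta_j)\le t/4$, and so $e^{\zeta_j}\le t/2+2$. Any surviving $w$ therefore gives

$$tm\le\langle\beta,w\rangle\le R\big(2\log(t/2+2)+\tfrac12\big).$$

Thus SL with multiplicative weights has gap $\tilde O(LR^2/k^3)$ after $k$ steps, independently of $p$.

## VII. Conclusions

For each public coupling function, the subspace game determines the deterministic matrix-product complexity of (P1) to within one logarithm. Metric entropy bounds this complexity in general, and the bound is nearly tight for separable functions. Three questions are left open: whether PL is nearly optimal for every $h$, whether randomization helps, and which lower bounds hold for communication rounds.

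## Appendix A: Proof of Lemma 5

The minimum in (3) is attained because $h^*$ is closed and has bounded domain. Clearly $r\perp S$.

Write $u/4=\frac12(Pu/2)+\frac12(Qu/2)$. Convexity, smoothness and $\nabla\phi(\lambda)\in S$ give

$$\phi(\lambda+u/4)\le\tfrac12\phi(\nu)+\tfrac12\phi(\lambda)+\tfrac L{16}\|Qu\|^2 .$$

Also $h^*(\lambda+u/4)\le\frac34h^*(\lambda)+\frac14h^*(\lambda+u)$. Adding these gives $\Phi(\lambda+u/4)\le\Phi(\lambda)+M(u)/4$.

Let $g=\nabla\phi(\nu)$. Optimality of $u$ means that $-Pg-LQu\in\partial h^*(\lambda+u)$. Since $\lambda,\nu\in S$,

$$\begin{aligned}\Phi_{x(\nu)}(w)&\ge\phi(\nu)+\langle g,w-\nu\rangle+h^*(\lambda+u)-\langle Pg+LQu,\,w-\lambda-u\rangle\\&=\phi(\nu)+h^*(\lambda+u)+\langle g,\nu-\lambda\rangle+L\|Qu\|^2+\langle r,w\rangle .\end{aligned}$$

As $\phi$ is convex and $L$-smooth, and $Q\nabla\phi(\lambda)=0$,

$$\langle g,\nu-\lambda\rangle\ge\phi(\nu)-\phi(\lambda)+\frac{\|g-\nabla\phi(\lambda)\|^2}{2L}\ge\phi(\nu)-\phi(\lambda)+\frac{\|Qg\|^2}{2L}.$$

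Substituting this and using the definition of $\gamma$,

$$\Phi_{x(\nu)}(w)\ge\Phi(\lambda)-\gamma+\frac{\|LQu\|^2+\|Qg\|^2}{2L}+\langle r,w\rangle\ge\Phi(\lambda)-\gamma+\frac{\|r\|^2}{4L}+\langle r,w\rangle .$$

At $w=\lambda$, the left side is at most $\Phi(\lambda)$ and $\langle r,\lambda\rangle=0$. Hence $\|r\|^2\le4L\gamma$. ∎

## Appendix B: Proof of Theorem 1

*The outer loop.* Initially $\Phi_{\bar x}(\lambda)=-\Psi(\bar x)$ by (1). Thus $\delta_1=\Phi(\lambda)-\Phi_{x(\lambda^0)}(\lambda)\le\frac L2\|\lambda-\lambda^0\|^2$.

In each phase $\ell=-\Psi(\bar x)+\delta/2$, so (1) gives $W\subset K$. As shown below, no step increases $\Phi(\lambda)$. If the phase ends with $W\ne\emptyset$, then $\Phi(\lambda)$ has fallen by at least $\delta/4$.

If it ends with $W=\emptyset$, then $\min_w\max_{x\in\mathcal X}\Phi_x(w)\ge\ell$, and the minimax theorem supplies the weights. Since $\Phi_x$ is concave in $x$, the new $\bar x$ satisfies $-\Psi(\bar x)=\min\Phi_{\bar x}\ge\ell$. The new gap is then at most $\delta/2$.

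*Steps of SL.* By Lemma 5, a step with $\gamma>\delta/(256T)$ lowers $\Phi(\lambda)$ by more than $\delta/(1024T)$. There are at most $256T$ such steps.

In any other step, $\|r\|\le\frac18\sqrt{L\delta/T}=\delta/(8m)$. Every $w$ in the updated $W$ satisfies

$$\langle-r,w\rangle\ge\Phi(\lambda)-\gamma-\ell\ge\delta/8 .$$

If $W\neq\emptyset$, it follows that $r\ne0$ and that $\langle a,w\rangle\ge m$ on $W$. Thus $W\subset K_t$ is maintained, and the move is legal because $a\perp S$. At most $T-1$ steps give legal moves, and at most one more empties $W$.

*Steps of PL.* If $\lambda$ moves to $\lambda^+$, then $\|\lambda^+-\nu\|\le\theta m$. Therefore

$$\Phi(\lambda^+)\le\Phi_{x(\nu)}(\lambda^+)+\tfrac L2\theta^2m^2\le(1-\theta)\Phi(\lambda)+\theta\ell+\theta\delta/8\le\Phi(\lambda)-\frac{\delta}{32T}.$$

This happens at most $8T$ times. Otherwise either $W$ is empty, or the projection inequality gives $\langle a,w'-z\rangle>m$ for all $w'\in W$, so that the move is legal. These cases account for at most $T$ steps. ∎

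## Appendix C: Proof of Theorem 2

The upper bound follows from Theorem 1.

For the lower bound, choose $\delta\ge\epsilon$ with $T=T_h(\delta)=T^*$. We may assume $T\ge144$. Put $m=\sqrt{T\delta/L}$, and choose $y$ so that the adversary can force $T$ moves on $K=\partial_\delta h(y)$. Set

$$k=\lfloor T/72\rfloor-1,\qquad\alpha=\sqrt L/3,\qquad\beta=\alpha m/(k+1).$$

Choose $s>0$ with $\|y\|/s\le\alpha$. We show that $k-1$ queries do not suffice.

*The cost function.* Take a complete rooted $N$-ary tree with $k+1$ levels, and put $\eta=\sqrt{k/N}$. The variable is $(x_0,x)$, where $x$ is indexed by the nodes. Let $F$ be $\frac12x_0^2+\frac12\|x\|^2$ plus the indicator of

$$x_0=s,\qquad x_{\rm root}=\beta,\qquad x\ge0,\qquad x_\pi\ge\sum_{\pi'\text{ child of }\pi}x_{\pi'}\quad\text{for all nodes }\pi .$$

Each level of a feasible $x$ sums to at most $\beta$, so $\|x\|^2\le(k+1)\beta^2$. The algorithm knows $F$.

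*The matrix.* We construct a path $\pi_1,\dots,\pi_{k+1}$ from the root, and a matrix

$$A(x_0,x)=\frac{x_0}{s}\,y+\alpha\sum_{t=1}^k\langle q_t-q_{t+1},x\rangle\,a_t ,\qquad q_1=e_{\pi_1}.\tag6$$

Pad the run to $k-1$ queries. Treat the output as a $k$th query, with $\lambda^k=0$. On receiving query $j$, with price $\lambda^j$ and tree part $x^j$, make two choices:

1. Give $v_j=\lambda^j$ to the game adversary, and let $a_j$ be its answer.
2. Among vectors supported on the children of $\pi_j$, those orthogonal to $x^1,\dots,x^j$ form a subspace of codimension at most $k$. The squared distances from the $N$ coordinate vectors to this subspace sum to that codimension. So some child $\pi_{j+1}$ has a coordinate vector within $\eta$ of the subspace. Let $q_{j+1}$ be its projection.

By construction, $a_t\perp\lambda^j$ for $t\ge j$, and $q_t\perp x^j$ for $t>j$. The answer to query $j$ therefore involves only vectors already chosen, and it agrees with the final matrix (6).

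The $a_t$ are orthonormal, and the $q_t$ have disjoint supports and norms at most one. Hence $\|A\|\le3\alpha=\sqrt L$, and Assumption 1 holds with $\mu=1$.

*The error.* Let $\tilde A$ be (6) with each $q_t$ replaced by $e_{\pi_t}$. On feasible points,

$$\tilde A(s,x)=y+\alpha\sum_{t=1}^k(x_{\pi_t}-x_{\pi_{t+1}})a_t,\qquad\|(A-\tilde A)(s,x)\|\le2\alpha\eta\|x\| .$$

Since $h$ is Lipschitz, this replacement changes $\Psi$ by $O(\eta)$. Here and below, the implied constant depends neither on $N$ nor on the algorithm.

Sending flow $\beta$ down the whole path gives $\tilde A(s,x)=y$. Thus

$$\min\Psi\le s^2/2+(k+1)\beta^2/2+h(y)+O(\eta).$$

The output $\hat x$ may be assumed feasible. It is orthogonal to $q_{k+1}$, so $\hat x_{\pi_{k+1}}\le\eta\|\hat x\|$. The game provides $w\in\partial_\delta h(y)$ with $\langle a_t,w\rangle\ge m$ for all $t\le k$. The differences $\hat x_{\pi_t}-\hat x_{\pi_{t+1}}$ are nonnegative, so

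$$h(\tilde A(s,\hat x))\ge h(y)-\delta+\langle w,\tilde A(s,\hat x)-y\rangle\ge h(y)-\delta+\alpha m(\beta-\hat x_{\pi_{k+1}}).$$

The error of the output is therefore at least

$$\alpha m\beta-\frac{(k+1)\beta^2}2-\delta-O(\eta)=\frac{T\delta}{18(k+1)}-\delta-O(\eta)\ge3\delta-O(\eta).$$

If $N$ is chosen large enough at the outset, this exceeds $\epsilon$. Hence $N_h(\epsilon)\ge k\ge T/72-2$. ∎

## Appendix D: Proof of Theorem 3

We first give a strategy for the point game.

**Lemma 7.** Let $U$ be compact and convex, and suppose that every point of $K$ is within $\rho$ of $U$. If $m\ge4\sigma$, then

$$D^\circ(K,m)\le7\big(\log Z_\sigma(U)+\rho^2/2\sigma^2\big).$$

*Proof.* Put $b_s(z)=(1-\langle a_s,z-z_s\rangle/m)_+$ and

$$Z_t=(2\pi\sigma^2)^{-p/2}\int\exp\Big(-\frac{\operatorname{dist}(z,U)^2}{2\sigma^2}-\sum_{s\le t}b_s(z)\Big)dz .$$

The integrand is log-concave. The learner takes $z_{t+1}$ to be the mean of the normalized integrand. We have $b_{t+1}\ge0$ everywhere, and $b_{t+1}\ge1$ on a halfspace containing this mean. Lemma 1 gives

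$$Z_{t+1}\le\big(1-e^{-1}(1-e^{-1})\big)Z_t\le e^{-1/4}Z_t .$$

Suppose $w\in K_t$, and choose $u\in U$ within $\rho$ of $w$. For $s\le t$ we have $\mathbb E\,b_s(w+\sigma\xi)\le\sigma/(m\sqrt{2\pi})\le1/10$. Substitute $z=w+\sigma\xi$ and apply Jensen's inequality:

$$Z_t\ge\mathbb E\exp\Big(\frac{\|\xi\|^2}2-\frac{\|w-u+\sigma\xi\|^2}{2\sigma^2}-\sum_{s\le t}b_s(w+\sigma\xi)\Big)\ge\exp\Big(-\frac{\rho^2}{2\sigma^2}-\frac t{10}\Big).$$

Thus $3t/20\le\log Z_\sigma(U)+\rho^2/2\sigma^2$. ∎

*Proof of (5).* Take $U=K$, $\rho=0$ and $\sigma=m/4$. Lemmas 2 and 7 give $D^\circ(K,m)\le28\,\omega(K)/m$. If $D^\circ(K,\sqrt{T\delta/L})\ge T$, then $T^3\le784L\omega(K)^2/\delta$.

*Proof of (4).* Let $G\subset K$ be a smallest $\rho$-net, and let $U=\operatorname{conv}G$. Put

$$j=j(K,\rho),\qquad H=\log|G|+j\rho\sqrt{L/\delta},\qquad\sigma=j\rho/\sqrt H .$$

The idea is that $G$ is almost convex, so $Z_\sigma(U)$ is controlled by the size of $G$.

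The midpoint of two points of $G$ lies in $K$. It therefore equals a point of $G$ plus a defect of norm at most $\rho$. Choose one defect for each pair, and let $E$ be the set of these defects. Then $|E|\le|G|^2$ and $\frac12(G+G)\subset G+E$. By induction, every average of $2^i$ points of $G$ lies in $G+i\operatorname{conv}E$.

Given $z$, let $u$ be its nearest point in $U$. Following Maurey's sampling argument, average $2^j$ independent points of $G$, each with mean $u$. The expected squared distance from this average to $z$ is at most $\|z-u\|^2+2^{-j}\operatorname{diam}(K)^2$. Hence

$$\operatorname{dist}(z,G+j\operatorname{conv}E)^2\le\operatorname{dist}(z,U)^2+\rho^2 .$$

Summing over the points of $G$ gives $Z_\sigma(U)\le e^{\rho^2/2\sigma^2}|G|\,Z_\sigma(j\operatorname{conv}E)$. By the identity in Lemma 2,

$$Z_\sigma(j\operatorname{conv}E)\le\mathbb E\max_{v\in E}e^{j\langle\xi,v\rangle/\sigma}\le|E|\,e^{j^2\rho^2/2\sigma^2}.$$

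Thus $\log Z_\sigma(U)\le4H$, and Lemma 7 gives $D^\circ(K,m)\le32H$ for all $m\ge4\sigma$.

If $T>32H$, then $\sqrt{T\delta/L}\ge4\sqrt{H\delta/L}\ge4\sigma$, because $H\ge j\rho\sqrt{L/\delta}$. Hence $D^\circ(K,\sqrt{T\delta/L})<T$. ∎

## Appendix E: Proofs of Lemma 6 and Theorem 4

*Lemma 6.* Projecting further if necessary, assume that the ball is full-dimensional in the range of the projection. Let $w_0$ be its center. The adversary chooses $a_t$ in this range, orthogonal to $w_0,v_1,\dots,v_t,a_1,\dots,a_{t-1}$. These are at most $2T$ conditions, so a choice exists. Any preimage in $K$ of $w_0+(r/\sqrt T)\sum_{s\le t}a_s$ lies in $K_t$. ∎

*Theorem 4.* In Case 1, the function defining $\partial_\delta h(y)$ is a sum of nonnegative convex functions of single coordinates, all vanishing at $w_0$. So this set is solid about $w_0$. In Case 2, $\partial_\delta h(y)\subset K=\partial_\delta h(0)$ for all $y$, so only $K$ matters.

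By Theorems 1 and 2, it suffices to prove

$$cS_h(\delta)-C\le T_h(\delta)\le T_h^\circ(\delta)\le C(1+S_h(\delta))\log(2p+LR^2/\delta).$$

For the upper bound, put $s=1+S_h(\delta)$ and $\rho=s\sqrt{\delta/L}$. Every point of a relevant $K-w_0$ is within $\rho$ of an $s$-sparse vector of norm at most $2R$. Covering these vectors, and then moving the centers into $K$, gives

$$\mathcal N(K,4\rho)\le p^s(1+4R/\rho)^s .$$

Now apply (4) at radius $4\rho$.

For the lower bound, let $s=S_h(\delta)\ge1$. Choose a relevant pair and $w\in K$ such that $u=w-w_0$ has norm $r\ge s\sqrt{\delta/L}$ after its $s$ largest coordinates in magnitude are deleted. Put $b=r/\sqrt{2s}$. There are $s$ disjoint blocks of coordinates, on each of which $u$ has norm at least $b$:

- If the $s$ largest coordinates all have magnitude at least $b$, use them as singletons.
- Otherwise all remaining coordinates are smaller than $b$. Group them greedily into blocks of squared norm in $[b^2,2b^2)$. Since $r^2=2sb^2$, this yields at least $s$ blocks.

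By solidity, $K$ contains an $s$-dimensional cube of side $b$. By Lemma 3, a projection of $K$ contains a ball of dimension $\lfloor s/2\rfloor$ and radius $cs\sqrt{\delta/L}$. Lemma 6 gives $T_h(\delta)\ge T$ whenever $T\le cs$ and $2T+1\le\lfloor s/2\rfloor$. ∎

## Appendix F: Proof of Theorem 5

Write $\omega=\omega(K)$ and $d_K=\operatorname{diam}K$. Comparing $K$ with a segment gives $d_K\le\sqrt{2\pi}\,\omega$.

*Upper bound.* By Theorem 1, $\delta_j\le\pi L\omega^2$. So (5) bounds the length of phase $j$ by $C(L\omega^2/\delta_j)^{1/3}$. The gaps decrease geometrically, so these bounds sum to $O((L\omega^2/\epsilon)^{1/3})$.

*Lower bound.* By Lemma 4, some projection of $K$ of rank $k$ has volume $v^k$, where

$$kv\ge c\,\omega/\log^2(2p),\qquad v\le d_K .\tag7$$

Put $\Gamma=88(d_K/v)^2$, $T=\lfloor k/\log_2\Gamma\rfloor$ and $m=v/34$. We claim that $D(K,m)\ge T$.

The adversary maintains a subspace $Y$, initially the range of this projection. It tracks the potential

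$$\Pi=\operatorname{vol}(P_YK_t)\big/(v/2)^{\dim Y},$$

which starts at $2^k$. Passing to a hyperplane of $Y$ divides $\Pi$ by at most $2d_K/v$, since fibers have length at most $d_K$.

In each round, the adversary first passes to a hyperplane of $Y$ orthogonal to the learner's vector. Let $k'$ be the new dimension, and suppose $\Pi\ge1$. The centered ball of radius $v\sqrt{k'}/17$ has volume at most $(v/4)^{k'}$. So at least half of $P_YK_t$ lies outside it.

For a point $w$ outside this ball and a uniformly random unit vector $a\in Y$, the Paley–Zygmund inequality and symmetry give $\mathbb P(\langle a,w\rangle\ge m)\ge3/32$. Hence some $a$ retains at least $3/64$ of the volume. The adversary plays this $a$ and then replaces $Y$ by $Y\cap a^\perp$.

A round divides $\Pi$ by at most $\Gamma$ and uses two dimensions. Since $\Gamma^T\le2^k$ and $2T<k$, the adversary can continue for $T$ rounds. This proves the claim.

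If the constant in the hypothesis is large enough, (7) gives $d_K/v\le p$, $T\ge1000$ and $T\ge ck/\log(2p)$. In particular $Tm\ge c\,\omega/\log^3(2p)$.

Set $\epsilon=Lm^2/T\le Ld_K^2$. Since $K=\partial_\epsilon h(0)$, we have $T_h(\epsilon)\ge T$. Theorem 2 now gives

$$N_h(\epsilon)\ge\frac T{100}=\frac1{100}\Big(\frac{L(Tm)^2}{\epsilon}\Big)^{1/3}\ge\frac{c}{\log^2(2p)}\Big(\frac{L\omega^2}\epsilon\Big)^{1/3}.\qquad∎$$
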